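# A SHORT PROOF AND A CORRECTION OF THE EXPONENTIAL RATE FOR AN EMPIRICAL BAYES TWO-STAGE TEST

Claude

*Autonomous unpublished manuscript*

**Keywords and phrases:** Discrete exponential family, empirical Bayes, exponential moment, regret Bayes risk, two-stage test.

## Abstract

Liang constructed an empirical Bayes two-stage test for a discrete exponential family and stated that its regret Bayes risk is $O(\exp(-\gamma n))$ after $n$ past observations. We give a short proof of this rate, by showing that on a single event of high probability the test is exactly a Bayes test. The theorem is false as printed, because its proof relies on two unstated assumptions. Our proof needs only weaker forms of these. For a class of families that contains the negative binomial and the Poisson, it covers exactly the cases in which the conclusion is true. For the Poisson family we also show that no other test can satisfy the printed statement.

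## 1. Introduction

In the empirical Bayes model of Robbins (1956), observations from earlier instances of a decision problem are used in place of an unknown prior. Rates of convergence for tests in discrete families were studied by Johns and Van Ryzin (1971), and Liang (1988) obtained an exponential rate for one-stage tests. Karunamuni (1988) considered sequential components. Liang (1998, Theorem 4.1) stated an exponential rate for a two-stage test. His proof divides the regret into seventeen terms and bounds them through ten propositions and eleven lemmas. We know of no later proof or correction.

The proof given here treats the two-stage test as a choice among three actions. Only finitely many values of the first observation require a comparison of these actions, so accurate estimates select an optimal action everywhere. Ties cost nothing, and Chernoff's bound is the only large deviation estimate needed. The principle that a gap between actions gives an exponential rate is familiar in classification; see Glick (1973), Koltchinskii and Beznosova (2005), and Audibert and Tsybakov (2007). The test and its estimators are Liang's.

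The printed theorem, which assumes only conditions (a)–(c) below, is false for two reasons. The test can never accept at once after observing $0$, even when it should. Also, one of its estimators may lack the exponential moments that Chernoff's bound requires, as happens in Liang's Poisson example. We add conditions (d) and (e) to exclude these failures. Both follow from assertions used in the original proof. We also remove the monotonicity assumption on the weights.

Sections 2 and 3 describe the Bayes test and Liang's test. Section 4 proves the rate, using two standard lemmas from Section 5, and then proves a converse. Section 6 contains examples and counterexamples. Section 4.4, Lemma 5.3 and Section 6 are not needed for the proof of the rate.

## 2. Two-Stage Tests

### 2.1. The Model

Given $\theta$, let $X$ and $Y$ be independent with probability function

$$f(z|\theta)=a(z)\beta(\theta)\theta^z,\qquad z=0,1,\ldots,\quad 0<\theta<Q,$$

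where every $a(z)$ is positive. The hypotheses are $H_0:\theta\ge\theta_0$ and $H_1:\theta<\theta_0$, with $0<\theta_0<Q$. A wrong decision costs $|\theta-\theta_0|/\beta(\theta)$, and each observation costs $c>0$. After seeing $X=x$, a two-stage test takes one of three actions, possibly at random. It *accepts* $H_0$, it *rejects* $H_0$, or it *continues*, in which case it decides after seeing $Y$.

For the prior $G$, put

$$h(z)=\int\theta^z\,dG,\qquad k(z)=\int\beta(\theta)\theta^z\,dG,\qquad f(z)=a(z)k(z),$$

$$b_1(z)=\theta_0h(z)-h(z+1),\qquad b_2(z)=\theta_0k(z)-k(z+1).$$

Thus $f$ is the marginal probability function of $X$. Fix also positive weights $w_1(z)$ and $w_2(z)$, for use in Section 3. We assume throughout that

**(a)** $\int\theta/\beta(\theta)\,dG<\infty$;

**(b)** the sequences $w_2(z)/a(z)$ and $w_2(z)/a(z+1)$ are bounded;

**(c)** $M=\inf\{z:b_2(z)<0\}$ is finite.

These are Liang's hypotheses, except that he requires the sequences in (b) to be nonincreasing and at most $1$. His notation for $M$ is $M_2$.

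Since $1/\beta(\theta)=\sum_z a(z)\theta^z$ is increasing, (a) implies that $1/\beta$ is integrable. Hence every $h(z)$ is finite, and every test $\delta$ has Bayes risk

$$R(G,\delta)\le L:=2c+\int\frac{|\theta-\theta_0|}{\beta(\theta)}\,dG<\infty. \tag{2.1}$$

### 2.2. Bayes Two-Stage Tests

Define

$$W(x)=a(x)b_1(x)=\sum_y a(x)a(y)b_2(x+y),\qquad V(x)=\sum_y a(x)a(y)\,b_2(x+y)^+-cf(x). \tag{2.2}$$

The two expressions for $W$ agree by Fubini's theorem, because $\sum_y a(y)\beta(\theta)\theta^y=1$.

The loss from deciding for $H_0$ minus the loss from deciding for $H_1$ is $(\theta_0-\theta)/\beta(\theta)$. So, compared with accepting at $x$, rejecting at $x$ lowers the Bayes risk by $W(x)$. Continuing lowers it by at most $V(x)$. Equality holds if the second stage decides for $H_1$ when $b_2(x+y)>0$ and for $H_0$ when $b_2(x+y)<0$.

We call $0$, $W(x)$ and $V(x)$ the *gains* of accepting, rejecting and continuing. A test is Bayes if it has such a second stage and takes an action of largest gain at each $x$. Taking another action at $x$ adds at least the difference of the gains to the Bayes risk.

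### 2.3. A Sign Property

By (c), $G$ is not concentrated at $\theta_0$. Hence

$$\theta_0b_1(z)-b_1(z+1)=\int(\theta_0-\theta)^2\theta^z\,dG>0,$$

and the same holds for $b_2$ with $\beta\,dG$ in place of $dG$. Therefore, for $i=1,2$,

$$b_i(z')\ge0\quad\Longrightarrow\quad b_i(z)>0\ \text{ for all } z<z'. \tag{2.3}$$

In particular $b_2$, and hence $W$, is negative from $M$ on.

## 3. Construction of the Empirical Bayes Two-Stage Test

### 3.1. The Estimators

The past data $X_1,\ldots,X_n$ are independent with probability function $f$. Let $f_n$ be their empirical probability function, and set $a(z)=0$ for $z<0$. Define

$$b_{2n}(z)=\frac{\theta_0f_n(z)}{a(z)}-\frac{f_n(z+1)}{a(z+1)},$$

$$W_n(x)=\frac1n\sum_{j=1}^n\xi_x(X_j),\qquad \xi_x(u)=a(x)\,\frac{\theta_0a(u-x)-a(u-x-1)}{a(u)}.$$

Since $E[a(X-z)/a(X)]=\int\sum_{u\ge z}a(u-z)\beta(\theta)\theta^u\,dG=h(z)$, the variable $\xi_x(X)$ is integrable with mean $W(x)$.

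Let $q$ be the least maximizer over $t\ge0$ of

$$B_{2n}(t)=\sum_{z=0}^t w_2(z)b_{2n}(z).$$

It exists because $B_{2n}$ is eventually constant. Let $p$ be the least maximizer over $0\le t\le q$ of $\sum_{z=0}^t w_1(z)W_n(z)/a(z)$. All we need about $p$ is that

$$W_n(p)>0\ \text{ if } p\ge1,\qquad W_n(p+1)\le0\ \text{ if } p<q. \tag{3.1}$$

Finally, for $x\le q$, put

$$V_n(x)=\sum_{y=0}^{q-x}a(x)a(y)b_{2n}(x+y)-cf_n(x). \tag{3.2}$$

### 3.2. Liang's Test

The test $\delta_n^*$ acts as follows.

1. For $x\le p$, it continues if $V_n(x)>W_n(x)$ and rejects otherwise.
2. For $p<x\le q$, it continues if $V_n(x)>0$ and accepts otherwise.
3. For $x>q$, it accepts.

At the second stage it decides for $H_1$ exactly when $x+y\le q$. This is the test in displays (3.9)–(3.12) of Liang (1998), with $p=m_{1n}^*$ and $q=m_{2n}^*$. Its regret Bayes risk is

$$D_n=E\,R(G,\delta_n^*)-\min_\delta R(G,\delta),$$

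where the expectation is over the past data.

Since $p\ge0$, the test never accepts at $x=0$. We therefore need one of the other actions to be optimal there:

**(d)** $\max\{W(0),V(0)\}\ge0$.

Let $s$ be the largest $x$ such that

$$W(x)>V(x),\quad\text{and either } x=0 \text{ or } W(x)>0, \tag{3.3}$$

with $s=-1$ if there is none. Thus $s<M$ is the last point at which rejecting is strictly better than every other action open to the test.

## 4. Asymptotic Optimality

### 4.1. Analysis of the Test

Assume (d). Choose $\eta>0$ so that any two distinct members of the finite set

$$\{0\}\cup\{W(x),V(x):x<M\}$$

differ by at least $2\eta$. Write $\Delta_n=\sum_z|f_n(z)-f(z)|$.

**Proposition 4.1.** There is an $\varepsilon>0$, independent of $n$, such that $\Delta_n<\varepsilon$ implies:

(i) $q<M$, $b_2(z)\ge0$ for $z\le q$, and $b_2(z)\le0$ for $z>q$;

(ii) $|V_n(x)-V(x)|<\eta$ for all $x\le q$.

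**Proof:** We have $M\ge1$, since otherwise $W(0)$ and $V(0)$ would both be negative. The sequence $B_2(t)=\sum_{z\le t}w_2(z)b_2(z)$ is nondecreasing up to $M-1$ and strictly decreasing afterwards. So each of its maximizers satisfies (i), and all other values fall short of the maximum by at least some $\sigma>0$. If $K$ bounds the sequences in (b), then

$$\sup_t|B_{2n}(t)-B_2(t)|\le K(\theta_0+1)\Delta_n .$$

When the right side is less than $\sigma/2$, $q$ maximizes $B_2$. This proves (i).

By (i), $V(x)$ is given by (3.2) with $b_2,f$ in place of $b_{2n},f_n$. Hence $V_n(x)-V(x)$ is one of finitely many fixed linear forms, indexed by $x\le q<M$, in the numbers $f_n(z)-f(z)$, $z\le M$. Decreasing $\varepsilon$ gives (ii). □

**Proposition 4.2.** The test $\delta_n^*$ is a Bayes test whenever

$$\Delta_n<\varepsilon,\qquad W_n(x)<W(x)+\eta\ \text{ for } x<M,\qquad W_n(x)>W(x)-\eta\ \text{ for } x\le s. \tag{4.1}$$

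**Proof:** The second stage is optimal by Proposition 4.1(i). We check the first action in each of the three ranges.

*Let $x>q$.* By (2.2) and Proposition 4.1(i), $W(x)\le0$ and $V(x)<0$, so accepting is optimal. This also shows that $s\le q$.

*Let $p<x\le q$.* We have $s\le p$. Otherwise $1\le p+1\le s\le q$, so $W(p+1)>0$ by (3.3) and (2.3). Then $W_n(p+1)>0$ by (4.1), contrary to (3.1).

Thus $x>s$ and $x\ge1$, so $W(x)\le\max\{0,V(x)\}$. It is therefore enough to choose the better of accepting and continuing. The test does so, because $V_n(x)$ has the sign of $V(x)$ whenever $V(x)\ne0$.

*Let $x\le p$.* If $p\ge1$, then (3.1) and (4.1) give $W(p)>-\eta$. Hence $W(p)\ge0$, and $W$ is positive below $p$ by (2.3). If $p=0$, then (d) applies. In both cases it is enough to choose the better of rejecting and continuing.

If $V(x)>W(x)$, then

$$V_n(x)>V(x)-\eta\ge W(x)+\eta>W_n(x),$$

and the test continues.

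If $W(x)>V(x)$, then $W_n(x)>W(x)-\eta$. For $x\le s$ this is part of (4.1). For $x>s$, (3.3) forces $x\ge1$ and $W(x)\le0$, so $x=p$ and $W_n(x)>0=W(x)$. Therefore

$$W_n(x)>W(x)-\eta\ge V(x)+\eta>V_n(x),$$

and the test rejects. □

### 4.2. An Upper Bound for the Regret

The conditional regret is zero on the event (4.1), and by (2.1) it is at most $L$ elsewhere. Hence

$$D_n\le L\Big[P\{\Delta_n\ge\varepsilon\}+\sum_{x<M}P\{W_n(x)\ge W(x)+\eta\}+\sum_{x\le s}P\{W_n(x)\le W(x)-\eta\}\Big]. \tag{4.2}$$

### 4.3. Rate of Convergence

**Theorem 4.1.** Under (a)–(d), $D_n\to0$. Suppose also that

**(e)** for some $t>0$, $E\,e^{t\xi_x(X)}<\infty$ for all $x<M$, and $E\,e^{-t\xi_x(X)}<\infty$ for all $x\le s$.

Then $D_n=O(\exp(-\gamma n))$ for some $\gamma>0$.

**Proof:** The first probability in (4.2) is exponentially small by Lemma 5.2. The finitely many others tend to zero by the law of large numbers. Under (e) they are exponentially small by Lemma 5.1, applied to $\pm\xi_x(X)$. □

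**Remark 4.1.** The original proof uses more than (d) and (e). Display (3.2) of Liang (1998) is valid only if $W(0)>0$, which implies (d). His display (5.2) asserts that the Chernoff factors of $\xi_x(X)/a(x)$ are less than $1$ on both sides of the mean. This requires exponential moments on both sides, which implies (e).

### 4.4. Necessity of the Conditions

Put $\rho(u)=a(u-1)/a(u)$.

**Theorem 4.2.** Assume (a)–(c).

(i) If (d) fails, then $\inf_nD_n>0$.

(ii) If $\rho$ is bounded, then (e) holds for every prior.

(iii) If $\rho(u)\to\infty$ and $D_n=O(\exp(-\gamma n))$ for some $\gamma>0$, then (e) holds.

Thus, when $\rho$ is bounded or tends to infinity, the regret is exponentially small if and only if (d) and (e) hold.

**Proof:** (i) The test never accepts at $0$, so $D_n\ge-\max\{W(0),V(0)\}>0$.

(ii) For $u>x$,

$$\xi_x(u)=a(x)\,[\theta_0-\rho(u-x)]\prod_{i=0}^{x-1}\rho(u-i). \tag{4.3}$$

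Hence each $\xi_x$ is bounded.

(iii) By (4.3), $\xi_x(u)\to-\infty$ as $u\to\infty$, and $\xi_x(u)/\xi_s(u)\to0$ for $x<s$. It therefore suffices to show, when $s\ge0$, that $-\xi_s(X)$ has a finite exponential moment. Condition (d) holds by (i), so Proposition 4.1 applies.

Take $A\ge0$ with $\xi_s\le A$, and $C>0$ with $A-C\le V(s)-\eta$. If $\xi_s(X_1)\le-Cn$ and $\Delta_n<\varepsilon$, then $s\le q$ and

$$W_n(s)\le A-C\le V(s)-\eta<V_n(s).$$

The test then does not reject at $s$. By (3.3), this costs at least a fixed $\kappa>0$. Hence

$$D_n\ge\kappa\big[P\{\xi_s(X)\le-Cn\}-P\{\Delta_n\ge\varepsilon\}\big]. \tag{4.4}$$

By the hypothesis and Lemma 5.2, $P\{-\xi_s(X)\ge Cn\}$ decays exponentially in $n$. This gives the required moment. □

We do not claim that (e) is necessary when $\rho$ is unbounded but does not tend to infinity.

## 5. Lemmas

These estimates are standard, and we include their proofs. Lemma 5.1 is due to Chernoff (1952). For bounds like Lemma 5.2, see Devroye (1983). Lemma 5.3, used only in Example 2, is a crude form of results of Nagaev (1969). We write $\bar Z_n$ for the mean of $n$ independent copies of $Z$.

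**Lemma 5.1.** Let $Z$ be integrable, with $Ee^{tZ}<\infty$ for some $t>0$. For each $\eta>0$ there is a $\gamma>0$ such that $P\{\bar Z_n\ge EZ+\eta\}\le e^{-\gamma n}$.

**Proof:** The function $\phi(\lambda)=Ee^{\lambda(Z-EZ-\eta)}$ equals $1$ at $0$. By dominated convergence, its right derivative there is $-\eta$. Choose $\lambda>0$ with $\phi(\lambda)<1$. Markov's inequality bounds the probability by $\phi(\lambda)^n$. □

**Lemma 5.2.** For each $\varepsilon>0$ there is a $\gamma>0$ such that $P\{\Delta_n\ge\varepsilon\}=O(e^{-\gamma n})$.

**Proof:** Choose $N\ge1$ with $P\{X\ge N\}<\varepsilon/4$. Since $f$ and $f_n$ both sum to $1$,

$$\Delta_n=2\sum_z(f(z)-f_n(z))^+<\frac\varepsilon2+2\sum_{z<N}(f(z)-f_n(z))^+ .$$

So $\Delta_n\ge\varepsilon$ implies $f(z)-f_n(z)\ge\varepsilon/(4N)$ for some $z<N$. Apply Lemma 5.1 to each of the variables $-I_{\{z\}}(X)$, $z<N$. □

**Lemma 5.3.** Let $Z\ge0$ satisfy $E\exp(2tZ^\nu)<\infty$, where $t>0$ and $0<\nu\le1$. For each $\eta>0$ there is a $\gamma>0$ such that $P\{\bar Z_n\ge EZ+\eta\}=O(\exp(-\gamma n^\nu))$.

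**Proof:** Put $C=E[Z^2\exp(tZ^\nu)]<\infty$, and choose $0<t_1\le t$ with $t_1C\le\eta/2$. Let $\lambda=t_1n^{\nu-1}$ and $Z'=\min(Z,n)$, so that $\lambda Z'\le tZ^\nu$. Since $e^v\le1+v+v^2e^v$ for $v\ge0$,

$$Ee^{\lambda Z'}\le1+\lambda EZ+\lambda^2C\le\exp\{\lambda(EZ+\eta/2)\}.$$

By Markov's inequality, the probability in question is at most $nP\{Z>n\}+e^{-n\lambda\eta/2}$. Both terms have the stated order. □

## 6. Examples

The first two examples revisit the families treated by Liang (1998). The third shows that the printed theorem cannot be rescued by changing the test.

**Example 1.** *(The negative binomial distribution.)* Here $a(x)=\binom{x+r-1}{x}$ and $\beta(\theta)=(1-\theta)^r$. The ratio $\rho(u)=u/(u+r-1)$, $u\ge1$, is bounded. So under (a)–(c), the regret is exponentially small if (d) holds and is bounded away from zero otherwise.

For a beta prior with parameters $\alpha>0$ and $\lambda>r+1$, conditions (a) and (c) hold. Condition (d) holds if $\theta_0\ge\alpha/(\alpha+\lambda)$, since then $W(0)\ge0$. It fails if $\theta_0<\alpha/(\alpha+\lambda+r)$, since then $M=0$.

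**Example 2.** *(The Poisson distribution.)* Here $a(x)=1/x!$, $\beta(\theta)=e^{-\theta}$, $\rho(u)=u$, and

$$\xi_x(u)=\binom ux(\theta_0+x-u).$$

Assume (a)–(d). Each $\xi_x$ is bounded above, and $E\,2^X=\int e^\theta dG<\infty$, so (e) holds if $s\le0$. If $s\ge1$, then $-\xi_s(u)$ grows at least like $u^2$, while $f(u)\ge C\theta_1^u/u!$ for some $C,\theta_1>0$. So (e) fails. *The rate is therefore exponential exactly when $s\le0$.*

Now let $G$ be a gamma prior with rate parameter greater than $1$, and let $s\ge1$. Then $X$ is negative binomial, so $P\{X\ge u\}\ge e^{-C'u}$ for some $C'$ and all large $u$. Use this in (4.4). For an upper bound, use (4.2), estimating its last sum by Lemma 5.3 with $Z=\sup_u\xi_x(u)-\xi_x(X)$ and $\nu=1/(s+1)$. We obtain constants $C_1,C_2>0$ such that, for large $n$,

$$\exp\big(-C_1n^{1/(s+1)}\big)\le D_n\le\exp\big(-C_2n^{1/(s+1)}\big).$$

**Example 3.** *(No test satisfies the printed theorem.)* In the Poisson family take $\theta_0=5/4$ and $c=1$, and let $G$ have density $2e^{-2\theta}$. Then $h(z)=z!/2^z$ and $f(z)=2/3^{z+1}$. Direct calculation gives

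$$M=3,\qquad W(0)=\tfrac34,\qquad W(1)=\tfrac18,\qquad W(2)=-\tfrac1{16},\qquad V(1)=-\tfrac1{18}.$$

So (a), (c) and (d) hold, and $s=1$. Liang's weights $w_2(z)=a(z+1)$ satisfy his form of (b). By Example 2, $-\log D_n$ has order $\sqrt n$, which contradicts the printed theorem.

Now take any sequence of tests, based on $X_1,\ldots,X_n$, whose regret tends to zero for every prior satisfying (a), (c) and (d). We show that its regret at $G$ is not exponentially small. The argument combines contamination by a distant point, as in Bahadur and Savage (1956), with the change of measure of Bahadur (1960).

For $T>5/4$, let $G_T$ give weight $1-T^{-2}$ to $G$ and weight $T^{-2}$ to the point $T$. Conditions (a) and (c) hold for $G_T$, since $b_2(3)<0$ for both components. As $T\to\infty$, the gains under $G_T$ satisfy

$$W_T(0)\to\tfrac34,\qquad W_T(1)=\tfrac18(1-T^{-2})+T^{-1}\big(\tfrac54-T\big)\to-\tfrac78 .$$

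Fix $T$ large enough that $W_T(0)>0>W_T(1)$; then (d) holds as well. Let $f_T$ be the marginal under $G_T$, and let $U$ be Poisson with mean $T$. Convexity of the Kullback–Leibler divergence gives

$$K_T:=\mathrm{KL}(f_T\,\|\,f)\le T^{-2}E\log\frac1{f(U)}\le T^{-2}(T+1)\log3 .$$

Let $\pi_n$ and $\pi_n'$ be the probabilities, under $G$ and $G_T$, that the $n$th test accepts or continues at $x=1$. The regret at $G$ is at least $\pi_n/8$. The regret at $G_T$ is at least $(1-\pi_n')|W_T(1)|$, so $\pi_n'\to1$. Since divergence cannot increase on passing from the data to a decision,

$$nK_T\ge\pi_n'\log\frac{\pi_n'}{\pi_n}+(1-\pi_n')\log\frac{1-\pi_n'}{1-\pi_n}\ge\pi_n'\log\frac1{\pi_n}-\log2 .$$

Hence $\limsup_n n^{-1}\log(1/\pi_n)\le K_T$. Letting $T\to\infty$ gives $\pi_n=e^{-o(n)}$. So the regret at $G$ is not $O(\exp(-\gamma n))$ for any $\gamma>0$.
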